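# A Short Proof of the Regret Specification for Linear-Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Faradonbeh, Tewari, and Michailidis (2018) describes the regret of an arbitrary linear policy, along almost every trajectory, by its squared deviations from the optimal feedback and a terminal term. Their proof passes through a family of intermediate policies, a stability estimate, and a martingale strong law.

This note gives a proof that consists of one completion of squares, evaluated on three trajectories, and one nonnegative supermartingale. It covers all causal policies, needs only second moments, and yields an explicit bound valid at all times simultaneously. We also show by examples that the ratio in which the theorem was originally displayed is false without further conditions. The additive form, which is what the original argument establishes and what its applications use, is proved with no restriction on the policy. The ratio form is then deduced under explicit conditions.

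## 1 Introduction

Consider a Linear-Quadratic (LQ) system with state $x(t)\in\mathbb R^p$, input $u(t)\in\mathbb R^r$, and dynamics

$$x(t+1)=A_0x(t)+B_0u(t)+w(t+1).\tag{1}$$

At time $t$, the policy $\pi$ that selects the inputs pays

$$c_t(\pi)=x(t)'Qx(t)+u(t)'Ru(t),\tag{2}$$

where $Q,R$ are symmetric and positive definite. Its regret is the total amount it pays in excess of the optimal regulator, when both face the same disturbances $w(t)$.

Theorem 1 of [1] says that, apart from a terminal term, the regret has the order of the sum of the *squared* deviations from the optimal feedback. All the regret rates of [1] rest on this result. Its proof interpolates between $\pi$ and the optimal policy through $n+1$ policies and expands their trajectories in powers of the closed-loop matrix. The resulting multiple sums are regrouped into a martingale, which is controlled by closed-loop stability and a lemma of Lai and Wei. The method was later extended to perturbed inputs [2] and to continuous time [3].

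For the *expected* regret, a short argument is known: one completes the square in the Riccati equation [4, Ch. 8], as in [5, 6]. Almost sure bounds are also available for particular controllers, with the optimal average cost as the benchmark [7]. Neither gives the theorem of [1]. The former says nothing about individual trajectories, and the latter notion of regret fluctuates on the scale $n^{1/2}$ even for the optimal policy [8, Remark 1].

Closest in method is the literature on almost sure optimality of the linear regulator [9, 10, 11]. The idea of following the difference of two trajectories, and letting its quadratic cost absorb a martingale, comes from there. The supermartingale we use is also classical, and is of the type found in Chow's proof of the Hájek–Rényi inequality [12] and in [13].

Our contribution is a proof of the theorem from these elementary pieces alone. Completing the square along the two trajectories gives the regret decomposition of [1] in one line. Completing the *same* square along their difference bounds the variance of the martingale in that decomposition. The proof thus needs no intermediate policies, matrix powers, stability or convolution estimates, or martingale limit theorems.

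Section 2 fixes the setting. Subsection 3.1 states the theorem, and Subsection 3.2 treats its ratio form. The complete proof of the theorem is Appendix A.1.

**Remark 1 (Stochastic statements).** Relations between random quantities are meant almost surely. Constants implied by $O(\cdot)$ may be random.

For a symmetric positive semidefinite matrix $P$, we write $\|v\|_P^2=v'Pv$ and denote its extreme eigenvalues by $\lambda_{\min}(P),\lambda_{\max}(P)$. The Euclidean norm is $\|v\|$, and $\preceq$ is the semidefinite order.

## 2 Problem Formulation

Let $\{\mathcal F_t\}_{t\ge0}$ be a filtration such that $x(0)$ is $\mathcal F_0$-measurable and $w(t)$ is $\mathcal F_t$-measurable. A *policy* is any sequence of $\mathcal F_t$-measurable inputs $u(t)$. It is *linear* if $u(t)=L_tx(t)$, where, as in [1], the matrix $L_t$ may depend on the history and on $A_0,B_0,Q,R$.

**Assumption 1 (Moment condition).** For a fixed matrix $C$ and all $t\ge 0$,

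$$\mathbb E[w(t+1)\mid\mathcal F_t]=0,\qquad \mathbb E[w(t+1)w(t+1)'\mid\mathcal F_t]\preceq C.$$

This includes the setting of [1], where the disturbances are independent and centered, with covariance $C$ and bounded moments of some order $\alpha>4$.

**Assumption 2 (Stabilizability).** The pair $[A_0,B_0]$ is stabilizable.

**Proposition 1 (Riccati equation [14]).** *There is a unique symmetric positive semidefinite matrix $K$ such that*

$$K=Q+A_0'KA_0-L'ML,\quad\text{where}\quad M=B_0'KB_0+R,\quad L=-M^{-1}B_0'KA_0.\tag{3}$$

The optimal policy $\pi^\star$ applies $u^\star(t)=Lx^\star(t)$, where $x^\star$ solves (1) with these inputs and with the same initial state and disturbances as $x$. The regret of $\pi$ is

$$\mathcal R_n=\sum_{t=0}^{n-1}\big[c_t(\pi)-c_t(\pi^\star)\big].\tag{4}$$

Let $v(t)=u(t)-Lx(t)$, which equals $(L_t-L)x(t)$ for a linear policy. Following [1], define

$$\chi_n=\sum_{t=0}^{n-1}\|v(t)\|^2,\qquad T_n=\sum_{t=0}^{n-1}\|v(t)\|_M^2,\qquad \varrho_n=\|x^\star(n)\|_K^2-\|x(n)\|_K^2.$$

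The matrix $M$ is positive definite, and $\lambda_{\min}(M)\chi_n\le T_n\le\lambda_{\max}(M)\chi_n$. Finally, fix $\sigma>0$ such that $4KCK\preceq\sigma^2Q$.

## 3 General Policies

### 3.1 Regulation

The following theorem places no condition on the policy. In particular, the policy may destabilize the system.

**Theorem 1 (Regret specification).** *For every policy and every nondecreasing function $g:[0,\infty)\to(0,\infty)$,*

$$\mathbb P\Big(|\mathcal R_n-T_n-\varrho_n|\ge g(T_n)\ \text{ for some } n\Big)\le\sigma^2\int_0^\infty\frac{ds}{g(s)^2}.\tag{5}$$

*Consequently, $\mathcal R_n-T_n-\varrho_n$ is bounded on the event $\{\chi_\infty<\infty\}$. On the event $\{\chi_\infty=\infty\}$,*

$$\mathcal R_n=T_n+\varrho_n+O\big(T_n^{1/2}\log T_n\big),\tag{6}$$

*and therefore*

$$\lambda_{\min}(M)\le\liminf_{n\to\infty}\frac{\mathcal R_n-\varrho_n}{\chi_n}\le\limsup_{n\to\infty}\frac{\mathcal R_n-\varrho_n}{\chi_n}\le\lambda_{\max}(M).\tag{7}$$

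Estimate (6) is exactly the conclusion reached in the proof in [1, Appendix A.1], with the same error term. Inequality (5) strengthens it to a finite-time bound whose constant does not depend on the policy.

The analyses of the three adaptive regulators in [1, Theorems 3–5] invoke the regret specification only through the following upper bounds.

**Corollary 1 (Upper bounds).** *Every policy satisfies*

$$\mathcal R_n\le2\lambda_{\max}(M)\chi_n+\varrho_n+O(1).$$

*If the disturbance sequence is bounded, then so is $x^\star$. If $\sup_t\mathbb E\|w(t)\|^\alpha<\infty$, then $\|x^\star(n)\|=o(n^\beta)$ for all $\beta>1/\alpha$. In particular, for $\alpha>4$,*

$$\mathcal R_n\le2\lambda_{\max}(M)\chi_n+o(n^{1/2}).$$

### 3.2 The ratio form

In [1], the theorem is displayed as the assertion that every linear policy satisfies

$$0<\liminf_{n\to\infty}\frac{\mathcal R_n}{\chi_n+\varrho_n}\le\limsup_{n\to\infty}\frac{\mathcal R_n}{\chi_n+\varrho_n}<\infty.\tag{8}$$

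The step from (6) to (8) needs $\chi_n$ to diverge. It also needs care because $\varrho_n$ can be negative and cancel $\chi_n$. The next result justifies the step under either of two conditions.

**Corollary 2 (Ratio form).** *The following hold on $\{\chi_\infty=\infty\}$.*

*(i) If $\liminf_n\varrho_n/\chi_n>-\min\{1,\lambda_{\min}(M)\}$, then (8) holds. This is the case whenever $\|x(n)\|^2=o(\chi_n)$.*

*(ii) If $\|x^\star(n)\|^2=o(\chi_n)$, then*

$$\lim_{n\to\infty}\frac{\mathcal R_n}{T_n+\varrho_n}=1,\qquad 0<\liminf_{n\to\infty}\frac{\mathcal R_n}{\chi_n}\le\limsup_{n\to\infty}\frac{\mathcal R_n}{\chi_n}<\infty.$$

*If also $M\preceq I_r$, then (8) holds.*

Part (ii) allows the state under $\pi$ to explode. By Corollary 1, its hypothesis is automatic for bounded disturbances. Under the moment condition of [1], it holds as soon as $\liminf_n n^{-1/2}\chi_n>0$. The requirement $M\preceq I_r$ only fixes the unit of cost, since multiplying $Q$ and $R$ by a common factor rescales $M$ and leaves $L$ and $\chi_n$ unchanged.

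Some conditions of this kind are unavoidable.

**Proposition 2 (Counterexamples).** *Each of the following occurs for some linear policy and some scalar system satisfying all the assumptions of [1].*

*(a) $0<\chi_\infty<\infty$, and with probability $1/2$ the ratio in (8) equals $-4$ for all $n\ge2$.*

*(b) $\chi_\infty=\infty$, the disturbances are bounded, and the ratio in (8) tends to $-5$.*

*(c) $\chi_\infty=\infty$, $M=1$, and $\mathcal R_n=0$ for infinitely many $n$.*

Example (a) shows why $\chi_n$ must diverge, and (b) shows that the weight $M$ matters. In (c), no choice of denominator gives a ratio with a positive lower limit. This is why, in a statement about arbitrary policies, $\varrho_n$ is subtracted from the regret as in (7).

## 4 Concluding Remarks

The regret specification reflects a single fact: the sum $T_n$ is both the drift of $\mathcal R_n-\varrho_n$ and, up to the factor $\sigma^2$, a bound on its accumulated conditional variance. Both roles come from the same quadratic identity. The correction to (8) does not affect the way the theorem is applied in [1]. The identification arguments in those applications are separate and have not been revisited here.

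## Appendix A. Proofs of Main Results

### A.1 Proof of Theorem 1

For all $x\in\mathbb R^p$ and $u\in\mathbb R^r$,

$$\|x\|_Q^2+\|u\|_R^2+\|A_0x+B_0u\|_K^2=\|x\|_K^2+\|u-Lx\|_M^2,\tag{A.1}$$

because by (3) both sides equal $x'(Q+A_0'KA_0)x+2u'B_0'KA_0x+u'Mu$. Taking $u=Lx$ shows that $Q\preceq K$.

Let $d(t)=x(t)-x^\star(t)$ and $f(t)=u(t)-u^\star(t)$. Then

$$d(0)=0,\qquad d(t+1)=A_0d(t)+B_0f(t),\qquad f(t)-Ld(t)=v(t).$$

The disturbance has cancelled, so $d(t+1)$ is $\mathcal F_t$-measurable.

*Step 1: the two trajectories.* Apply (A.1) to $(x(t),u(t))$ and to $(x^\star(t),u^\star(t))$, and subtract. Since $A_0x(t)+B_0u(t)=x(t+1)-w(t+1)$, and likewise for $x^\star$, this gives

$$c_t(\pi)-c_t(\pi^\star)=\|v(t)\|_M^2+\varrho_{t+1}-\varrho_t+2w(t+1)'Kd(t+1).$$

Summing over $t<n$ and using $\varrho_0=0$,

$$\mathcal R_n-T_n-\varrho_n=N_n,\qquad\text{where}\quad N_n=2\sum_{t=1}^nw(t)'Kd(t).\tag{A.2}$$

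*Step 2: their difference.* Apply (A.1) to $(d(t),f(t))$ and sum over $t<n$:

$$\sum_{t=0}^{n-1}\big(\|d(t)\|_Q^2+\|f(t)\|_R^2\big)+\|d(n)\|_K^2=T_n.\tag{A.3}$$

Since $Q\preceq K$, the sum $V_n=\sum_{t=1}^n\|d(t)\|_Q^2$ satisfies $V_n\le T_n$.

*Step 3: the supermartingale.* We may assume that the integral in (5) is finite. Put

$$Z_n=\frac{N_n^2}{g(V_n)^2}+\sigma^2\int_{V_n}^\infty\frac{ds}{g(s)^2}.$$

The variables $N_n$, $d(n+1)$, and $V_{n+1}$ are finite and $\mathcal F_n$-measurable. Hence Assumption 1 and $4KCK\preceq\sigma^2Q$ give

$$\mathbb E[Z_{n+1}\mid\mathcal F_n]\le\frac{N_n^2+\sigma^2(V_{n+1}-V_n)}{g(V_{n+1})^2}+\sigma^2\int_{V_{n+1}}^\infty\frac{ds}{g(s)^2}\le Z_n,$$

where the second inequality holds because $g(s)\le g(V_{n+1})$ on $[V_n,V_{n+1}]$. The constant $Z_0$ is the right side of (5). So $Z_n$ is integrable by induction, and is a nonnegative supermartingale.

Ville's inequality [15] states that such a process satisfies $\mathbb P(Z_n\ge1\text{ for some }n)\le Z_0$. Since $|N_n|\ge g(T_n)\ge g(V_n)$ forces $Z_n\ge1$, this proves (5).

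Now take $g(s)=k(2+s)^{1/2}\log(2+s)$. The right side of (5) equals $\sigma^2/(k^2\log2)$, which tends to zero as $k\to\infty$. So almost surely there is a finite $k$ with

$$|N_n|<k(2+T_n)^{1/2}\log(2+T_n)\qquad\text{for all }n.$$

Together with $\lambda_{\min}(M)\chi_n\le T_n\le\lambda_{\max}(M)\chi_n$, this gives the remaining assertions. ∎

### A.2 Proof of Corollary 1

Theorem 1 gives $|N_n|\le T_n+O(1)$, which is the first claim.

By (A.1) with $u=Lx$, there is $\eta\in[0,1)$ such that, for all $x$,

$$\|(A_0+B_0L)x\|_K^2\le\|x\|_K^2-\|x\|_Q^2\le\eta^2\|x\|_K^2.$$

Therefore

$$\|x^\star(n)\|_K\le\|x(0)\|_K+(1-\eta)^{-1}\max_{1\le t\le n}\|w(t)\|_K.$$

This settles the bounded case. Under the moment hypothesis, choose $\gamma\in(1/\alpha,\beta)$. Markov's inequality gives $\sum_t\mathbb P(\|w(t)\|>t^\gamma)<\infty$, so by the Borel–Cantelli lemma the maximum is $O(n^\gamma)=o(n^\beta)$. For $\alpha>4$, take $\beta=1/4$ and use $\varrho_n\le\|x^\star(n)\|_K^2$. ∎

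### A.3 Proof of Corollary 2

By (7), the numerator and denominator in (8) differ by $O(\chi_n)$. Hence (8) holds as soon as both eventually exceed $\epsilon\chi_n$ for some $\epsilon>0$.

(i) The denominator does so because $\liminf_n\varrho_n/\chi_n>-1$. The numerator does so by (7) and $\liminf_n\varrho_n/\chi_n>-\lambda_{\min}(M)$. The last assertion follows from $\varrho_n\ge-\|x(n)\|_K^2$.

(ii) Let $S_n=T_n-\|d(n)\|_K^2$, which is the sum over $t$ in (A.3). Since $v=f-Ld$ and $Q,R$ are positive definite, there is a constant $\kappa>0$ with $\kappa\chi_n\le S_n\le T_n$. Substituting $x(n)=x^\star(n)+d(n)$ in $\varrho_n$, and using $\|d(n)\|_K^2\le T_n$ with the Cauchy–Schwarz inequality, we get

$$T_n+\varrho_n=S_n-2d(n)'Kx^\star(n)=S_n+o(\chi_n).$$

By (6), also $\mathcal R_n=S_n+o(\chi_n)$. This proves both displayed claims. If $M\preceq I_r$, then $\chi_n+\varrho_n\ge T_n+\varrho_n\ge(\kappa-o(1))\chi_n$, and (8) follows. ∎

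## Appendix B. Proofs of Auxiliary Results

**Proof of Proposition 2.** For (a) and (b), take $A_0=0$, $B_0=1$, $Q=R=2$, $x(0)=2$, and independent uniform signs $w(t)=\pm1$. Then $K=2$, $L=0$, $M=4$, and $x^\star(t)=w(t)$ for $t\ge1$.

(a) Let $L_0=1/4$ and $L_t=0$ for $t\ge1$. For $n\ge2$ we have $\chi_n=1/4$, $\varrho_n=0$, and $\mathcal R_n=1+2w(1)$. The ratio equals $-4$ when $w(1)=-1$.

(b) Let $L_t=2$ for all $t$. Then $2^{-n}x(n)\to2+\sum_{t\ge1}2^{-t}w(t)\ge1$, so $x(n)^{-2}\sum_{t<n}x(t)^2\to1/3$. After division by $x(n)^2$, the quantities $\mathcal R_n$, $\chi_n$, $\varrho_n$ tend to $10/3$, $4/3$, $-2$, respectively. The ratio therefore tends to $-5$.

(c) Take $A_0=B_0=1$, $Q=1/4$, $R=1/2$, $x(0)=1$, and independent standard Gaussian disturbances. Then $K=1/2$, $L=-1/2$, and $M=1$. Directly from (4),

$$\mathcal R_{t+1}=\tfrac12\big(u(t)^2-h_t\big),\qquad\text{where}\quad h_t=\tfrac14x^\star(t)^2+\varrho_t-2\mathcal R_t.$$

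The past disturbances, and hence $h_t$, are determined by the system matrices and the history at time $t$.

The policy runs in consecutive rounds. A round opens with one input $u(t)=Lx(t)+1$, which adds $1$ to $\chi$. It continues with $u(t)=Lx(t)$ as long as $h_t<0$. At the first time after the opening step at which $h_t\ge0$, the round closes with $u(t)=h_t^{1/2}$, so that $\mathcal R_{t+1}=0$. Almost surely $x(t)\ne0$ for all $t$, so this is a linear policy with $L_t=u(t)/x(t)$.

It remains to show that every round closes. On the event that some round does not, $d(t)$ is eventually halved at every step, while $x^\star(t)=o(t)$ by Corollary 1. Then $x(t)^2-x^\star(t)^2$ is absolutely summable, so $\varrho_t\to0$ and $\mathcal R_t$ converges. But $x^\star$ is unbounded, because $w(t+1)=x^\star(t+1)-x^\star(t)/2$ is unbounded. Thus $h_t\ge0$ at arbitrarily late times, a contradiction. There are therefore infinitely many rounds, which gives both $\chi_\infty=\infty$ and $\mathcal R_n=0$ infinitely often. ∎
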